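\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\hv}{\hat\vartheta}

\title{Optimal Social Cooperation from One Bit of Conversation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for cooperating with a socially intelligent population rely on imitating its conventions, which can take exponentially many demonstrations. We show that when the human's move is a message, neither conventions nor demonstrations are needed. In each stage the assistant prepares two randomized responses and the user selects one by sending a bit. The only behavioral assumption is that she does as well, up to regret $R$, as she would by always sending the same bit. Her payoff is linear in $d$ features and is never observed. If the assistant knows one response to be better than another by a margin $\kappa$, it can keep her total loss against the best of \emph{all} responses to $\tilde O(dR/\kappa+d^3)$. We prove a matching lower bound of order $dR/\kappa$. The key is a pricing rule under which the squared errors of all the assistant's measurements sum to $\tilde O(R^2/\kappa^2)$, however the user chooses to incur her regret. Bounds polynomial in $d$ persist when the task changes at every stage, or when no margin is known.
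\end{abstract}

\noindent\textbf{Keywords:} Cooperation, Conversational Agents, No-Regret Learning, Preference Elicitation, Assistance

\section{Introduction}

An AI assistant that works with one person for months must find out what she wants while she is adapting to it. Imagine an editor, Dana, whose assistant has two modes for handling a manuscript. She never rates the results, and she often selects the worse mode. Over the weeks she does notice if she would have been better off staying with one mode, and she corrects for that. Nothing else is known about her behavior. The assistant can edit in far more than two ways, and it has never observed anyone like Dana. Can it end up doing what she likes best?

Dana is \emph{consistent} in the sense of \citet{celikok2025}: she has small external regret. Those authors argue that consistency is not enough for cooperation in general matrix games. They add the assumption that the population shares a convention, and learn to imitate it from a number of episodes exponential in its length \citep[see also][]{loftin2024}. The example shows two obstacles to working with consistency alone. First, a user who has chosen well has \emph{negative} regret, and may spend this credit on misleading choices. Each experiment must then outlast all earlier ones, and the horizon grows exponentially with the number of experiments. Second, even a user without credit may distort every measurement by her whole regret allowance, provided that the distortions cancel.

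In this work we overcome both obstacles for games in which the user's move is a message. Write $R$ for her regret against the two constant replies, and measure the assistant against her best response at every stage. For a repeated task we obtain regret $\tilde O(dR/\kappa+d^3)$ with no data (Theorem~\ref{thm:main}), and the leading term cannot be improved with any amount of data (Theorem~\ref{thm:lower}). If the user runs a standard two-armed bandit algorithm and $\kappa$ is constant, the leading term is $\tilde O(d\sqrt T)$. This is the rate of a linear bandit learner that \emph{observes} noisy payoffs \citep{dani2008}. We also obtain $\tilde O(d^2R/\kappa+d^5)$ for an arbitrary sequence of tasks (Theorem~\ref{thm:tasks}), and $\tilde O(d^2\sqrt{RT})$ for a repeated task with no known margin (Theorem~\ref{thm:free}).

Earlier work on unknown no-regret partners is largely negative. Passive observation does not recover their utilities \citep{sadek2026}, and steering them can be impossible \citep{zhangma2025} or exponentially slow \citep{brown2023}. Positive results on assistance usually specify how the human learns \citep{chan2019,ananthakrishnan2026}. In particular, \citet{yao2022} obtain regret $\tilde O(d^2T^{1/2+\gamma})$ from pairwise choices, for a user whose every choice follows an index rule with estimation and exploration rate $\gamma$. Consistency constrains no individual choice.

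The closest work is that of \citet{zhang2025}. They learn the utilities of arbitrary no-regret agents by adjusting monetary payments with gradient descent, and we borrow this way of denying the user credit. Their agents have no regret over all the actions being evaluated, and successive experiments are separated by signals that each carry their own regret guarantee. Our user has a single guarantee over two replies, and there is no money. We also use the confidence ellipsoids of linear bandits \citep{dani2008,abbasi2011}. To our knowledge, the control of the total squared error, which gives the optimal dependence on $d$, is new.

\section{Preliminaries}

A \emph{conversation game} has $T$ stages. In stage $t$ both agents see a \emph{task}, a finite set $X_t$ of responses in the unit ball of $\mathbb R^d$. The user has a private type $\theta\in\mathbb R^d$, with $\|\theta\|\le D$ for a known $D\ge1$, and $\ip\theta x\in[0,1]$ for every response $x$. The AI chooses a pair $(x_t^{+},x_t^{-})\in X_t^2$, and the user simultaneously chooses a \emph{reply} $b_t\in\{+1,-1\}$. The response $x_t^{b_t}$ is executed and the user receives $\ip\theta{x_t^{b_t}}$. The AI observes only $b_t$, while the user may observe all past pairs. The tasks are fixed in advance and revealed one at a time. We speak of a \emph{repeated task} when $X_t=X$ for all $t$.

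Each stage is thus a matrix game with private utilities. A set of $N$ unrelated responses is the case $d=N$. A response may also be a policy for a whole dialogue, represented by its expected features. If the user has more than two utterances, the AI can split them into two groups and treat each group as one reply.

The AI uses mixed strategies. It selects two \emph{lotteries} over $X_t$, which we identify with their means $y_t^{\pm}\in\operatorname{conv}X_t$, and draws $x_t^\pm$ from them with fresh randomness. Our upper bounds allow the user to see both lotteries before replying, but not the draws. We write $\|u\|_V=\sqrt{u^\top Vu}$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $T$, $D$, $1/\kappa$ and $1/\delta$. Constants are not optimized.

\section{Cooperation through Conversation}

We keep the definition of consistency of \citet{celikok2025}, and assume that the AI knows its parameters.

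\begin{definition}[Consistency]
Let $R^{\ext}_t=\max_{b\in\{\pm1\}}\sum_{i\le t}\ip\theta{x_i^b-x_i^{b_i}}$. A user is \emph{$(\delta,\epsilon,T)$-consistent} if, for each type and against any AI strategy, $R^{\ext}_T\le\epsilon T$ with probability at least $1-\delta$.
\end{definition}

Such users exist with $\epsilon=\tilde O(T^{-1/2})$, even if they see only their own payoffs \citep{auer2002}. We strengthen the benchmark in the definition of altruistic regret.

\begin{definition}[Altruistic Regret]
The altruistic regret of the AI is
\[
R^{\alt}=\sum_{t\le T}\Big(\max_{x\in X_t}\ip\theta x-\ip\theta{x_t^{b_t}}\Big).
\]
\end{definition}

\citet{celikok2025} compare with the user's worst Pareto-optimal Nash equilibrium. Our benchmark is at least as large, and the two coincide when the assistant's payoff equals the user's. Our upper bounds therefore apply to both benchmarks. Our lower bounds concern the one defined here.

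Let $\bar R^{\ext}_t$ and $\bar R^{\alt}$ denote the same quantities with the lotteries $y_t^\pm$ in place of the draws. Call a run \emph{$R$-regular} if $\bar R^{\ext}_t\le R$ for all $t\le T$. All proofs are given in full in the supplementary material.

\begin{lemma}\label{lem:regular}
Let $R=\epsilon T+\sqrt{2T\ln(2/\delta)}$. If the user is $(\delta,\epsilon,T)$-consistent, then with probability at least $1-3\delta$ the run is $R$-regular and $R^{\alt}\le\bar R^{\alt}+R$.
\end{lemma}

Regularity has a simple form. Define the gap $g_t=\ip\theta{y_t^+-y_t^-}$, the \emph{imbalance} $Z_t=\sum_{i\le t}g_i$, and the user's \emph{gain} $G_t=\sum_{i\le t}b_ig_i$. Her regret against the constant reply $b$ is $(bZ_t-G_t)/2$. A run is therefore $R$-regular exactly when
\begin{equation}\label{eq:key}
|Z_t|\le G_t+2R\qquad\text{for all }t.
\end{equation}
If the AI keeps the gain small, then the imbalance is small too, and this is a linear measurement of $\theta$.

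\subsection{Theoretical Ablations}

We first check that two features of the model are needed. All our negative results use the \emph{standard range} $\delta\le1/4$ and $C\sqrt{\ln(2/\delta)/T}\le\epsilon\le1$, where $C$ is an absolute constant. They hold even if the AI knows the strategy used by every type, so no dataset can circumvent them.

The first feature is that the AI may attach any response to either reply. If the user's two moves have payoff consequences of their own, the horizon must be exponential.

\begin{proposition}\label{prop:action}
In the standard range, let $N\ge2\log_2(2/\epsilon)$. There is a class of matrix games, with $N$ actions for the AI and two for the user, in which every AI strategy leaves some consistent user at least $T/4$ below her best outcome in expectation.
\end{proposition}

The second feature is that the tasks do not react to the AI. \citet{ananthakrishnan2026} find a similar restriction necessary in assistance games.

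\begin{proposition}\label{prop:adaptive}
In the standard range, suppose that tasks may depend on the AI's past pairs. Then every AI strategy has $\E R^{\alt}\ge(1-\delta)T/4$ against some consistent user, even if $d=4$ and Assumption~\ref{asm:anchor} below holds with $\kappa=1/2$.
\end{proposition}

\subsection{Upper Bound for Conversational Cooperation}

We begin with one piece of prior knowledge, such as the fact that a default answer is better than a refusal. It is removed at the end of this section.

\begin{assumption}\label{asm:anchor}
The AI knows an \emph{anchor}: two lotteries $x^\uparrow,x^\downarrow$, available in every task, with $s:=\ip\theta{x^\uparrow-x^\downarrow}\ge\kappa$ for a known $\kappa\in(0,1]$.
\end{assumption}

Put $\vartheta=\theta/s$ and $B=D/\kappa$, so that $\|\vartheta\|\le B$. Probability placed on the anchor will serve as money, as in the standard gamble of utility theory.

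\paragraph{Priced offers.}
The AI plays in blocks. Block $j$ yields a vector $Q_j$ and an estimate $P_j$ of $\ip\vartheta{Q_j}$. Before block $k$ the AI computes
\[
V_k=B^{-2}I+\sum_{j<k}Q_jQ_j^\top,\qquad
\hv_k=\arg\min_u\Big\{B^{-2}\|u\|^2+\sum_{j<k}\big(\ip u{Q_j}-P_j\big)^2\Big\}.
\]
Drop the index $k$ and fix a radius $\beta$. For a task $X$, choose an incumbent $\hat x\in X$ maximizing $\ip\hv x$, and a challenger $x'\in X$ maximizing $\ip\hv x+\beta\|x-\hat x\|_{V^{-1}}$. Set
\[
\omega=\beta\|x'-\hat x\|_{V^{-1}},\qquad
v=\frac{x'-\hat x}{1+2\omega},\qquad
\gamma=\beta\|v\|_{V^{-1}}=\frac{\omega}{1+2\omega}\le\frac12 .
\]
A price $p$ is \emph{admissible} if $|p-\ip\hv v|\le\gamma$. Writing $p_+$ and $p_-$ for its positive and negative parts, the \emph{offer at price $p$} is the pair
\[
y^{\rm c}=\hat x+v+p_+(x^\downarrow-\hat x)+p_-(x^\uparrow-\hat x),\qquad
y^{\rm i}=\hat x+p_+(x^\uparrow-\hat x)+p_-(x^\downarrow-\hat x).
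\]
It has \emph{orientation} $\sigma\in\{\pm1\}$ if $y^{\rm c}$ is attached to the reply $\sigma$ and $y^{\rm i}$ to the other reply.

\begin{lemma}\label{lem:offer}
At an admissible price, $y^{\rm c}$ and $y^{\rm i}$ are lotteries, and the gap satisfies $g/s=\sigma(\ip\vartheta v-p)$. If $\|\vartheta-\hv\|_V\le\beta$, then each of $y^{\rm c}$, $y^{\rm i}$ and $\hat x$ gives the user a payoff within $7\gamma$ of her best.
\end{lemma}

\paragraph{Price-then-regress strategy.}
Consider a repeated task. Set $\ell=\ln(4/\delta)$, $W_0=0$ and
\begin{gather*}
J=\lceil5d\ln(1+4B^2T^2)\rceil,\qquad r=\max\{R/\kappa,\ 540J^2\sqrt\ell\},\\
\Lambda=8100\,\ell r,\qquad \beta=270\sqrt\ell\,r .
\end{gather*}
Block $k$ proceeds as follows.
\begin{enumerate}
\item Compute $\hat x,v,\gamma$ from $\hv_k$ and $V_k$. If $\gamma=0$, or if fewer than $n=\lfloor\beta/\gamma\rfloor$ stages remain, answer both replies with $\hat x$ until the game ends.
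\item Draw a fair sign $\sigma_k$ and set $\rho=0$.
\item For $n$ stages, make the offer at price $\ip{\hv_k}v+\rho$ with orientation $\sigma_k$. On seeing the reply $b$, add
\[
\frac{\gamma}{2\sqrt n}\Big(\sigma_kb-\frac{\sigma_kW_{k-1}+n\rho}{\Lambda}\Big)
\]
to $\rho$, and clip the result to $[-\gamma,\gamma]$.
\item Let $Q_k=nv$ and let $P_k$ be the sum of the $n$ prices. Set $W_k=W_{k-1}+\sigma_k(P_k-\ip{\hv_k}{Q_k})$.
\end{enumerate}
The term $\sigma_kb$ raises the price whenever the challenger is selected, which keeps the user's gain small. On its own it would allow an error of order $r$ in every block, and the usual analysis would then lose a factor $\sqrt d$. The second term prevents this. To make her errors cancel, the user must move prices in step with the random orientations. The variable $W_k$ records this correlation, and the update charges her for it.

\begin{theorem}\label{thm:main}
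Consider a repeated task under Assumption~\ref{asm:anchor}, and any $R\ge0$. Whatever the user does, with probability at least $1-\delta$ either the run is not $R$-regular or the price-then-regress strategy has
\[
\bar R^{\alt}\le1890\,(J+1)\sqrt\ell\;r .
\]
In particular, against any $(\delta,\epsilon,T)$-consistent user, with $R$ as in Lemma~\ref{lem:regular} and with probability at least $1-4\delta$,
\[
R^{\alt}=\tilde O\big(dR/\kappa+d^3\big).
\]
\end{theorem}

\paragraph{Proof sketch:}
Let $F$ be the sum of the squared errors $(\ip\vartheta{Q_k}-P_k)^2$. The price update bounds the normalized gain by $r+\Lambda^{-1}\sum_kW_k\,\Delta Z_k$, where $\Delta Z_k$ is the change in the normalized imbalance. Summation by parts turns this sum into $-F/2$ plus terms controlled by two martingales in the signs $\sigma_k$. The gain cannot fall below $-2r$, so $F=O(\Lambda r)$. The radius $\beta$ is therefore valid throughout. There are at most $J$ completed blocks, and each costs at most $7\beta$ (see Section~\ref{sec:main}).

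\paragraph{Changing tasks.}
When tasks vary, the AI prices each one with a running estimate of $\vartheta$. It orients the offers along a random direction, so that they add up to an informative measurement.

\begin{theorem}\label{thm:tasks}
Under Assumption~\ref{asm:anchor}, there is an AI strategy such that, for any sequence of tasks and any $(\delta,\epsilon,T)$-consistent user, $R^{\alt}=\tilde O(d^2R/\kappa+d^5)$ with probability at least $1-4\delta$. Here $R$ is as in Lemma~\ref{lem:regular}.
\end{theorem}

\paragraph{Removing the anchor.}
By \eqref{eq:key}, the user's gain is never very negative. The AI can exploit this to build an anchor out of her own past choices.

\begin{theorem}\label{thm:free}
For a repeated task, and without Assumption~\ref{asm:anchor}, there is an AI strategy such that against any $(\delta,\epsilon,T)$-consistent user, $R^{\alt}=\tilde O(d^2\sqrt{RT})$ with probability at least $1-4\delta$. Here $R$ is as in Lemma~\ref{lem:regular}.
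\end{theorem}

\subsection{Lower Bound for Conversational Cooperation}

\begin{theorem}\label{thm:lower}
In the standard range, let $\kappa\le1/2$ and $d\ge2+64\log_2(2/\epsilon)$. There are a repeated task with $d$ responses and a population of $(\delta,\epsilon,T)$-consistent users, satisfying Assumption~\ref{asm:anchor} with $D=2$, such that every AI strategy has
\[
\E R^{\alt}\ge\min\Big\{\frac{(d-2)\,\epsilon T}{512\,\kappa},\ \frac{\kappa T}{8}\Big\}
\]
against some member of the population.
\end{theorem}

Suppose in addition that $\delta\le\epsilon$, $d\epsilon\le\kappa^2$ and $\epsilon T\ge d^2$. Then Theorems~\ref{thm:main} and~\ref{thm:lower} determine the minimax expected altruistic regret, up to logarithmic factors, as
\[
d\,\epsilon T/\kappa .
\]
When $d\epsilon\le1/4$, the choice $\kappa=\sqrt{d\epsilon}$ gives a lower bound of order $\sqrt{dRT}$. The square root in Theorem~\ref{thm:free} is thus unavoidable.

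\section{Conclusion}

When the human's move is a message, consistency alone is enough for cooperation. An assistant can turn a user's lack of regret over two replies into a lack of regret over all responses, at the cost of a factor $d/\kappa$ that is optimal up to logarithms. This needs no demonstrations, no shared convention and no model of how the user learns.

The results do not extend to general matrix games (Proposition~\ref{prop:action}). They also require the user to reply before the lotteries are resolved. The dependence on $d$ is settled only for a repeated task with an anchor. We do not know the optimal power of $d$ in Theorems~\ref{thm:tasks} and~\ref{thm:free}.

\appendix
\section{Supplementary Material}

\subsection{Standard tools and proof of Lemma~\ref{lem:regular}}

We use three standard facts.

\emph{Gradient ascent} \citep{zinkevich2003}. Let $u_{t+1}$ be the projection of $u_t+\eta z_t$ onto a closed convex set containing $u_1$. For every $u$ in that set,
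\begin{equation}\label{eq:ogd}
\sum_t\ip{z_t}{u-u_t}\le\frac{\|u-u_1\|^2}{2\eta}+\frac\eta2\sum_t\|z_t\|^2 .
\end{equation}

\emph{Random signs.} Let $\sigma_j$ be fair signs, each independent of the past, and let $c_j$ be determined before $\sigma_j$. For every $\lambda$, the process $\exp(\lambda\sum\sigma_jc_j-\lambda^2\sum c_j^2/2)$ is a supermartingale. Ville's inequality gives, for $\nu>0$,
\begin{equation}\label{eq:signs}
\Pr\Big[\exists k:\ \sum_{j\le k}c_j^2\le\nu\ \text{ and }\ \Big|\sum_{j\le k}\sigma_jc_j\Big|>\sqrt{2\nu\ell}\Big]\le2\exp(-\ell).
\end{equation}

\emph{The base learner} \citep[Chapter~4]{cesa2006}. There is an absolute $C\ge4$ with the following property. In the standard range, exponential weights on two actions keeps its realized regret at most $\epsilon T/4$ at all times $t\le T$, with probability at least $1-\delta$, against any adaptive payoffs in $[0,1]$.

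\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Fix $\theta$ and an AI strategy. Modify the strategy so that, once $R^{\ext}_t>\epsilon T$, it attaches the same response to both replies. This freezes the regret. Consistency against the modified strategy shows that $\max_tR^{\ext}_t\le\epsilon T$ with probability at least $1-\delta$ under the original one. (A reduction of this kind also appears in \citealp{zhang2025}.)

For each constant reply, the difference between the lottery regret and the realized regret is a martingale whose increments lie in intervals of length $2$. By the maximal Azuma--Hoeffding inequality, neither martingale ever exceeds $\sqrt{2T\ln(2/\delta)}$, except with total probability $\delta$. The same inequality gives $R^{\alt}-\bar R^{\alt}\le R$, except with probability $\delta$.
\end{proof}

\subsection{Offers and least squares}

\begin{proof}[Proof of Lemma~\ref{lem:offer}]
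Put $w=x'-\hat x$. The choice of $\hat x$ gives $\ip\hv w\le0$, and the choice of $x'$ gives $\ip\hv w+\omega\ge0$. Hence $|\ip\hv v|\le\gamma$ and $|p|\le2\gamma$. The total weight moved away from $\hat x$ is at most $1/(1+2\omega)+2\gamma=1$, so both points are lotteries. Their difference is $v-p(x^\uparrow-x^\downarrow)$, which gives the formula for the gap.

Now suppose that $\|\vartheta-\hv\|_V\le\beta$. For every $x\in X$,
\[
\ip\vartheta{x-\hat x}\le\ip\hv{x-\hat x}+\beta\|x-\hat x\|_{V^{-1}}\le\ip\hv w+\omega\le\omega .
\]
As $s\le1$, the incumbent loses at most $\min\{1,\omega\}\le3\gamma$. Also $\ip\vartheta v\ge-2\gamma$, so adding $v$ loses at most $2\gamma$. The weight on the anchor loses at most $|p|\le2\gamma$.
\end{proof}

For a completed block $j$ define
\[
f_j=\ip\vartheta{Q_j}-P_j,\qquad m_j=P_j-\ip{\hv_j}{Q_j},\qquad a_j=f_j+m_j=\ip{\vartheta-\hv_j}{Q_j},
\]
and let $F_k=\sum_{j\le k}f_j^2$. The next lemma collects standard properties of ridge regression \citep{azoury2001,abbasi2011}.

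\begin{lemma}\label{lem:ls}
Suppose that $\|\vartheta\|\le B$ and $\sum_j\|Q_j\|\le2T$. Write $q_j=\|Q_j\|^2_{V_j^{-1}}$. Then
\[
\|\vartheta-\hv_k\|_{V_k}^2\le1+F_{k-1},\qquad
\sum_{j\le k}\frac{m_j^2}{1+q_j}\le1+F_k,\qquad
\sum_j\ln(1+q_j)\le d\ln(1+4B^2T^2).
\]
\end{lemma}

\begin{proof}
Let $\mathcal L_k$ be the objective minimized by $\hv_k$. Then $\mathcal L_k(u)=\min\mathcal L_k+\|u-\hv_k\|_{V_k}^2$ and $\mathcal L_k(\vartheta)\le1+F_{k-1}$, which gives the first claim. Next,
\[
\min\mathcal L_{j+1}-\min\mathcal L_j=\min_u\big\{\|u\|_{V_j}^2+(\ip u{Q_j}-m_j)^2\big\}=\frac{m_j^2}{1+q_j}.
\]
Summing gives the second claim. Finally, $\det V_{j+1}=(1+q_j)\det V_j$, and every eigenvalue of $B^2V_k$ is at most $1+4B^2T^2$.
\end{proof}

Both of our strategies satisfy $\sum_j\|Q_j\|\le2T$, because $\|v\|\le2$ in every stage.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We use only that $s>0$, that $\|\vartheta\|\le B$, that $r\ge540J^2\sqrt\ell$, and that the run is $rs$-regular. In this section and the next, $Z_k$ and $G_k$ denote the imbalance and the gain at the end of block $k$, divided by $s$. Then \eqref{eq:key} reads
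\begin{equation}\label{eq:norm}
|Z_k|\le G_k+2r .
\end{equation}
The parameters satisfy
\begin{equation}\label{eq:par}
1+8\Lambda r\le9\Lambda r=\beta^2,\qquad 1\le\beta\le\Lambda/2,\qquad J\sqrt{2\beta}\le r,\qquad \beta\sqrt{14\ell}\le\Lambda/8 .
\end{equation}

\paragraph{Number of blocks.}
A completed block has $\sqrt{q_j}=n\gamma/\beta\in[1/2,1]$. Since $\ln(5/4)>1/5$, Lemma~\ref{lem:ls} shows that at most $J$ blocks are completed.

\paragraph{Two martingales.}
By Lemma~\ref{lem:offer}, $Z_j-Z_{j-1}=\sigma_jf_j$. By definition, $W_j-W_{j-1}=\sigma_jm_j$. Put
\[
Y_k=\sum_{j\le k}\sigma_ja_j=Z_k+W_k,\qquad M_k=\sum_{j\le k}\sigma_jZ_{j-1}a_j .
\]
Both $a_j$ and $Z_{j-1}$ are determined before $\sigma_j$ is drawn. Apply \eqref{eq:signs} with $\nu=7\beta^2$ and with $\nu=64r^2\cdot7\beta^2$, and use \eqref{eq:par}. With probability at least $1-\delta$, the following holds for all $k$:
\begin{equation}\label{eq:good}
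\sum_{j\le k}a_j^2\le7\beta^2\ \text{ and }\ \max_{j<k}|Z_j|\le8r
\quad\Longrightarrow\quad
|Y_k|\le\Lambda/8\ \text{ and }\ |M_k|\le\Lambda r .
\end{equation}
We work on this event, and prove by induction over completed blocks that
\begin{equation}\label{eq:ind}
F_k\le8\Lambda r,\qquad |Z_k|\le8r,\qquad |W_k|\le\Lambda/2 .
\end{equation}
This is trivial for $k=0$. Assume it for all indices below $k$. Lemma~\ref{lem:ls} then gives $\|\vartheta-\hv_j\|_{V_j}\le\beta$ for all $j\le k$.

\paragraph{The gain in one block.}
Fix $j\le k$. Let $\rho_t$ be the value of $\rho$ used at stage $t$ of block $j$, and put
\[
\alpha=\ip{\vartheta-\hv_j}v,\qquad u_t=\frac{\sigma_jW_{j-1}+n\rho_t}{\Lambda}.
\]
Then $|\alpha|\le\gamma$, $a_j=n\alpha$, $m_j=\sum_t\rho_t$ and $f_j=\sum_t(\alpha-\rho_t)$. Also $|u_t|\le(\Lambda/2+\beta)/\Lambda\le1$. Step~3 is projected gradient ascent on $[-\gamma,\gamma]$ with gradients $\sigma_jb_t-u_t$ of size at most $2$. By \eqref{eq:ogd},
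\[
\sum_t(\sigma_jb_t-u_t)(\alpha-\rho_t)\le2\gamma\sqrt n\le2\sqrt{\gamma\beta}\le\sqrt{2\beta}.
\]
The Cauchy--Schwarz inequality gives $n\sum_t\rho_t^2\ge m_j^2$, so
\begin{align*}
\Lambda\sum_tu_t(\alpha-\rho_t)
&=\sigma_jW_{j-1}f_j+a_jm_j-n\sum_t\rho_t^2\\
&\le(\sigma_jW_{j-1}+m_j)f_j=W_j(Z_j-Z_{j-1}).
\end{align*}
The normalized gain in the block is $\sum_t\sigma_jb_t(\alpha-\rho_t)$. Summing over $j\le k\le J$ and using \eqref{eq:par}, we obtain
\begin{equation}\label{eq:gain}
\Lambda G_k\le\Lambda r+\sum_{j\le k}W_j(Z_j-Z_{j-1}).
\end{equation}

\paragraph{Summation by parts.}
We have $W_j-W_{j-1}=\sigma_ja_j-(Z_j-Z_{j-1})$ and $2\sum_{j\le k}Z_{j-1}(Z_j-Z_{j-1})=Z_k^2-F_k$. Hence
\begin{align*}
\sum_{j\le k}W_j(Z_j-Z_{j-1})
&=W_kZ_k-\sum_{j\le k}Z_{j-1}(W_j-W_{j-1})\\
&=W_kZ_k-M_k+\tfrac12(Z_k^2-F_k)\\
&=Y_kZ_k-\tfrac12Z_k^2-\tfrac12F_k-M_k .
\end{align*}
Combining this with \eqref{eq:norm} and \eqref{eq:gain} gives the central inequality
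\begin{equation}\label{eq:central}
\tfrac12F_k+(\Lambda-|Y_k|)\,|Z_k|\le3\Lambda r+|M_k| .
\end{equation}

\paragraph{Closing the induction.}
Since $q_j\le1$, Lemma~\ref{lem:ls} gives $\sum_{j<k}m_j^2\le2(1+F_{k-1})\le2\beta^2$. Therefore
\[
\sum_{j<k}a_j^2\le2\sum_{j<k}m_j^2+2F_{k-1}\le6\beta^2 .
\]
Also $|a_k|\le n\gamma\le\beta$, so the hypotheses of \eqref{eq:good} hold. Now \eqref{eq:central} yields $\frac12F_k+\frac78\Lambda|Z_k|\le4\Lambda r$. Thus $F_k\le8\Lambda r$ and $|Z_k|\le8r$. Finally, $|W_k|\le|Y_k|+|Z_k|\le\Lambda/2$. This proves \eqref{eq:ind}.

It follows that $\|\vartheta-\hv_k\|_{V_k}\le\beta$ whenever Step~1 is executed. By Lemma~\ref{lem:offer}, a completed block costs at most $7\gamma n\le7\beta$. The final stretch costs nothing if $\gamma=0$, and at most $7\beta$ otherwise. Hence $\bar R^{\alt}\le7\beta(J+1)$, which is the stated bound. The second claim follows from Lemma~\ref{lem:regular}. \qed

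\subsection{Proof of Theorem~\ref{thm:tasks}}

Set $\mu=\sqrt{2\pi d}$, $\ell=\ln(4/\delta)$ and
\begin{gather*}
H=d\log_2(1+4B^2T^2),\qquad K=\lceil16\pi(H+\ell)\rceil,\\
r=\max\{R/\kappa,\ 7\mu K^{5/2}\},\qquad\beta=7r\sqrt K .
\end{gather*}

\paragraph{The strategy.}
At the start of a block, fix $V$ and $\hv$, draw a uniform unit vector $\zeta$, and set $\phi=\hv$. At stage $t$, compute $v_t$ and $\gamma_t$ from the task $X_t$. Make the offer at price $p_t=\ip\phi{v_t}$ with orientation $\sigma_t=\operatorname{sign}\ip\zeta{V^{-1/2}v_t}$, taking $+1$ in case of a tie. Then replace $\phi$ by the $\|\cdot\|_V$-projection of $\phi+\eta\sigma_tb_tV^{-1}v_t$ onto $\{u:\|u-\hv\|_V\le\beta\}$, where $\eta=\beta^2/\sqrt{\beta\mu}$. All prices are admissible. The block is completed as soon as $\sum_t\gamma_t\ge\beta\mu$. Record $Q=\sum_t\sigma_tv_t$ and $P=\sum_t\sigma_tp_t$, so that $f_j=Z_j-Z_{j-1}$.

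\paragraph{The radius is valid.}
In every block, $\sum_t\gamma_t\le2\beta\mu$, and hence $\sum_t\gamma_t^2\le\beta\mu$. Suppose that $\|\vartheta-\hv\|_V\le\beta$. Applying \eqref{eq:ogd} in the inner product defined by $V$ bounds the normalized gain in the block by
\[
\frac{\beta^2}{2\eta}+\frac{\eta}{2\beta^2}\sum_t\gamma_t^2\le\sqrt{\beta\mu}\le\frac rK .
\]
Suppose that the run is $R$-regular, and that the radius was valid in the first $k\le K$ completed blocks. For $j\le k$ we get $G_j\le r$, then $|Z_j|\le3r$ by \eqref{eq:norm}, and so $|f_j|\le6r$. Thus $1+F_k\le1+36r^2K\le\beta^2$, and Lemma~\ref{lem:ls} makes the radius valid in block $k+1$. By induction and Lemma~\ref{lem:offer}, each of the first $K$ blocks costs at most $14\beta\mu$.

\paragraph{There are at most $K$ blocks.}
Condition on the history before a block. The tasks are fixed in advance, so the vectors $v_t$ and the end of the block do not depend on $\zeta$. Suppose that the block will be completed. Then $S:=\sum_t\|v_t\|_{V^{-1}}\ge\mu$, and
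\[
\|Q\|_{V^{-1}}\ge\ip\zeta{V^{-1/2}Q}=\sum_t|\ip\zeta{V^{-1/2}v_t}|=:\Xi .
\]
We have $\E\,\Xi\ge S\sqrt{2/(\pi d)}\ge2$, and $\E\,\Xi^2\le S^2/d$ by Minkowski's inequality. The Paley--Zygmund inequality gives $\Pr[\Xi\ge1]\ge1/(2\pi)$.

Call a block index \emph{successful} if the block has $\|Q\|_{V^{-1}}\ge1$ or is never completed. The number of successes among the first $K$ indices stochastically dominates a binomial variable with mean at least $8(H+\ell)$. By the Chernoff bound it exceeds $H$ with probability at least $1-\delta$. Lemma~\ref{lem:ls} allows at most $H$ completed successful blocks, so on this event fewer than $K$ blocks are completed.

Hence $\bar R^{\alt}\le14\beta\mu K=\tilde O(d^2R/\kappa+d^5)$, and Lemma~\ref{lem:regular} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

Put $\kappa=d^2\sqrt{R/T}$, and note that $R\ge1$. If $\kappa>1$ the claim is trivial. If the user's payoffs on $X$ differ by less than $\kappa$, any strategy has regret at most $\kappa T$. So assume that they differ by at least $\kappa$, and that the run is $R$-regular. In this section $Z_t$ and $G_t$ are not normalized.

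Choose a basis $w_1,\dots,w_h\in X-X$ of the span of $X-X$ with maximal volume. Every element of $X-X$ is then a combination of the $w_j$ with coefficients in $[-1,1]$ \citep{awerbuch2008}. The vector $c=(\ip\theta{w_j})_{j\le h}$ therefore has $\|c\|\ge\kappa/\sqrt h$. For $q\in\mathbb R^h$ with $\|q\|\le1$, the vector $h^{-1/2}\sum_jq_jw_j$ is a difference of two lotteries. Offering them produces the gap $\ip cq/\sqrt h$, and we call this \emph{playing $q$}.

\paragraph{First phase.}
Let $L=\lceil16h^2R/\kappa\rceil$, $n=16hL$ and $z_1=0$. Write $\mathbf 1_j$ for the $j$th unit vector. For $j=1,\dots,h$ in turn, spend $n$ stages playing
\[
q_t=\mathbf 1_j-p_tz_t,\qquad\text{where}\quad p_t=\frac{\ip{\mathbf 1_j}{z_t}}{\max\{1,\|z_t\|^2\}},\qquad z_{t+1}=z_t+\frac{b_tq_t}{L}.
\]
Here $\|q_t\|\le1$ and $|p_t|\le1$, and $q_t\perp z_t$ whenever $\|z_t\|\ge1$. Induction gives $\|z_t\|^2\le(1+1/L)^2+t/L^2$. Since $hn\le L^2$, we have $\|z_t\|\le2$ throughout. This phase costs at most $hn=O(d^4R/\kappa)$, and we are done if the game ends during it.

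By construction, $\sqrt h\,G_t=L\ip c{z_{t+1}}$. The choice of $L$ gives $R\sqrt h/L\le\|c\|/(16h)$. So \eqref{eq:key} implies
\[
\ip c{z_t}\ge-\frac{\|c\|}{8h},\qquad \sqrt h\,|Z_t|\le3L\|c\| .
\]
Over the stages devoted to $j$, the quantity $\sqrt h\,Z_t$ changes by $nc_j-\sum_tp_t\ip c{z_t}$. Hence $\sum_t|\ip c{z_t}|\ge n|c_j|-6L\|c\|$ over those stages. Summing over $j$ gives $\sum_t|\ip c{z_t}|\ge\frac58n\|c\|$ over the whole phase. Since $|\ip c{z_t}|\le\ip c{z_t}+\|c\|/(4h)$, the average $\bar z$ of $z_1,\dots,z_{hn}$ satisfies $\ip c{\bar z}\ge3\|c\|/(8h)$.

\paragraph{Second phase.}
Take as the anchor the two lotteries used to play $\bar z/2$. Their gap is
\[
s\ge\frac{\|c\|}{6h^{3/2}}\ge\frac{\kappa}{6h^2}.
\]
At time $t_0=hn$, the user's regret against either constant reply is at least $-(|Z_{t_0}|+G_{t_0})/2\ge-G_{t_0}-R$. Counted from $t_0$ onward, her regret therefore never exceeds
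\[
2R+G_{t_0}\le2R+2L\|c\|/\sqrt h\le13hL\,s .
\]
Run price-then-regress on the remaining stages with $B=6h^2D/\kappa$ and $r=\max\{13hL,540J^2\sqrt\ell\}$. By Section~\ref{sec:main}, with probability at least $1-\delta$ this costs $\tilde O(dhL+d^3)=\tilde O(d^4R/\kappa)$. Since $d^4R/\kappa=\kappa T=d^2\sqrt{RT}$, Lemma~\ref{lem:regular} completes the proof. \qed

\subsection{Proofs of the negative results}

A \emph{sleeping user} follows a prescribed rule that does not depend on her type until her regret first exceeds $\epsilon T/2$. She then \emph{wakes}, and starts the base learner on her own payoffs. With probability at least $1-\delta$ her final regret is at most $\epsilon T/2+1+\epsilon T/4\le\epsilon T$, so she is consistent. We couple the runs of all types with a \emph{reference run}, in which the prescribed rule is followed forever. Each type's run agrees with the reference run until she wakes.

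\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The responses are the $d$ standard basis vectors. Name them $x^\uparrow$, $x^\downarrow$ and $1,\dots,N$, where $N=d-2$. Type $\theta^0$ values $x^\uparrow$ at $1$ and everything else at $0$, and runs the base learner. This is the prescribed rule. For $1\le j\le N$, type $\theta^j$ is a sleeping user who values $x^\uparrow$ at $\kappa$, response $j$ at $2\kappa$, and everything else at $0$.

In the reference run, let $U(t)$ count the stages up to $t$ in which the executed response is not $x^\uparrow$. Then $U:=U(T)$ is the altruistic regret against $\theta^0$. A type $\theta^j$ who never wakes has altruistic regret at least $\kappa(T-U)$.

We bound the number of types who wake, on the event that the base learner's regret never exceeds $\epsilon T/4$. For a reply $b$, let $U^b(t)$ count the stages up to $t$ with $x_i^b\ne x^\uparrow$, and let $n_j^b(t)$ count those with $x_i^b=j$. Then $\sum_jn_j^b(t)\le U^b(t)$, and $U(t)-U^b(t)\le\epsilon T/4$ on our event. The regret of $\theta^j$ against $b$ is at most $\kappa\,(U(t)-U^b(t)+2n_j^b(t))$. If this regret wakes her at time $t$, then
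\[
n_j^b(t)>\frac{\epsilon T}{8\kappa}\qquad\text{and}\qquad n_j^b(t)>\frac{U^b(t)-U}{2}.
\]
Put $U'=\max\{U,\epsilon T\}$. By the first inequality, at most $16\kappa U'/(\epsilon T)$ types wake against $b$ while $U^b(t)\le2U'$. By the second, at most $8$ wake against $b$ while $2^kU'<U^b(t)\le2^{k+1}U'$, for each $k\ge1$. Only $k<\log_2(1/\epsilon)$ can occur. Counting both replies, the number of types who wake is at most
\[
\frac{32\kappa U}{\epsilon T}+16\log_2(2/\epsilon).
\]
This is at most $N/2$ whenever $U\le U_0:=\min\{N\epsilon T/(128\kappa),\,T/2\}$.

If $\E U>U_0/4$, the theorem holds with $\theta^0$. Otherwise, by Markov's inequality and $\delta\le1/4$, with probability at least $1/2$ both $U\le U_0$ and our event hold. In that case at least half of the types $\theta^j$ have altruistic regret at least $\kappa T/2$. Averaging over $j$ gives a type with expected altruistic regret at least $\kappa T/8$.
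\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:action}]
The user may \emph{pass}, which pays $1/2$, or \emph{act}. For type $j\le N$, acting pays $1$ if the AI plays $j$ and $0$ otherwise. All types are sleeping users whose prescribed rule is to pass. Type $j$ wakes at time $t$ only if the AI has played $j$ more than $(t+\epsilon T)/2$ times.

Let $t_1<t_2<\cdots$ be the waking times in the reference run. Then $t_k>\sum_{i\le k}(t_i+\epsilon T)/2$, so $t_k>\epsilon T+\sum_{i<k}t_i$, and hence $t_k>2^{k-1}\epsilon T$. At most $\log_2(2/\epsilon)\le N/2$ types wake. Every other type loses $1/2$ per stage. Averaging over $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Types are $\theta=(1,\psi)$ for unit vectors $\psi\in\mathbb R^3$. Task $t$ consists of $x^\downarrow=0$, $x^\uparrow=(1/2,0)$ and $(1/2,\pm w_t/2)$, for a unit vector $w_t\in\mathbb R^3$. All users are sleeping users, and their prescribed rule is the base learner for the payoff vector $(1,0)$.

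Let $A_t^b$ be the last three coordinates of $\sum_{i\le t}(x_i^b-x_i^{b_i})$, and choose $w_t$ orthogonal to both $A_{t-1}^+$ and $A_{t-1}^-$. Each increment of $A^b_t$ is a multiple of $w_t$ of length at most $1$, so $\|A_t^b\|\le\sqrt T$. With probability at least $1-\delta$, the base learner's regret in the reference run never exceeds $\epsilon T/4$. Every type's regret is then at most $\epsilon T/4+\sqrt T\le\epsilon T/2$, and no type wakes.

Average over a uniform $\psi$, which is independent of the reference run. The best payoff in a stage has mean $1/2+\E|\ip\psi{w_t}|/2=3/4$, while the executed response has mean at most $1/2$. Some $\psi$ therefore has $\E R^{\alt}\ge(1-\delta)T/4$.
\end{proof}

\end{document}
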